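# How Many Games Must a Neural Operator See? Sharp Long-Horizon Limits for Dissipative LQ Mean Field Games with Uncertain Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firoozi, Kratsios and Yang bound the statistical error of neural operators trained on $N$ solved linear-quadratic (LQ) mean field games by a multiple of $e^{-\sqrt{2r\log N}}$, where $r$ is the decay exponent of the sampled rules. Their argument uses only Lipschitz continuity, although the rules-to-equilibrium map is analytic. We show that the rate nevertheless cannot be improved uniformly in the time horizon.

We consider mean-square dissipative games in Hilbert spaces with uncontrolled volatility and weak, horizon-normalized couplings. The rules are independent oscillation frequencies, the $j$-th uniform on $[-e^{-rj},e^{-rj}]$. We prove three results.

1. For each $N$ there are such games, with $1$-Lipschitz rules-to-equilibrium maps, on which every learner has worst-case error at least $ce^{-\sqrt{2r\log N}}$, even with exact, adaptively chosen samples.
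2. The minimax sample size for a small fixed accuracy on horizon $T$ is $\exp\big(\frac1{2r}(\log T-\log\log T)^2+O(\log T)\big)$. In the worst case, their neural operators need at least this many parameters.
3. For bounded generators, one Brownian motion and planar controls, we determine the worst-case error of the best rank-$N$ linear decoder, divided by $T$. It has order $N^{-1/2}$ without state-dependent noise, equals $e^{-(1+o(1))\sqrt{\log N\log\log N}}$ when the total intensity of that noise is at most one, and has order $e^{-\sqrt{2r\log N}}/\sqrt{\log N}$ in general.

**Keywords:** mean field games, operator learning, minimax lower bounds, Wiener chaos.

## 1. Introduction

Mean field games (MFGs) [2, 3] describe the equilibria of large populations of interacting agents, and their linear-quadratic (LQ) theory extends to Hilbert state spaces [4, 5]. When the coefficients, or *rules*, are uncertain, a whole family of games must be solved. Firoozi, Kratsios and Yang [1] proposed to learn the *rules-to-equilibrium operator* of such a family from solved examples; see [6] for finite-state games.

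They show that this operator is Lipschitz on a short horizon, and then apply a learning theorem for arbitrary $L$-Lipschitz targets. If the $j$-th Karhunen–Loève coordinate of the rules has size $e^{-rj}$, the leading statistical term in that theorem [1, Theorem 3.6] is
$$2\max\{L,1\}\,e^{-\sqrt{2r\log N}}.\tag{1.1}$$
The game and its horizon enter (1.1) only through $L$. We ask whether the LQ structure allows a better guarantee of this form.

The literature points in two directions. Over the class of *all* Lipschitz operators, no algebraic rate is possible [7, 8, 9]. For exponential decay and noisy data, the logarithm of the minimax risk is known up to constant factors [8]. These lower bounds use specially designed nonlinear maps, and they do not apply to the much smaller class of equilibria of linear systems.

On the other hand, such equilibria depend holomorphically on the rules, and holomorphic operators are much easier to approximate and learn [10, 11]. For example, a holomorphic image of a set with exponentially decaying Kolmogorov widths has widths $O(e^{-c\log^2N})$ [12, Theorem 1.3]. For one fixed game, (1.1) is therefore eventually pessimistic.

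The constants in the holomorphic theory, however, depend on the horizon. Transport and oscillation are known to obstruct linear approximation. Wave problems can have algebraically decaying widths [13], and fixed polynomial expansions of an oscillator with uncertain frequency fail at long times [14]. We show that multiplicative noise makes the obstruction far stronger. A single Brownian motion can record about $\log T$ frequencies in one Wiener chaos, and the agent's optimal response can transfer this record to the mean field.

**Contributions.** We study dissipative, weakly coupled games with uncontrolled volatility and uncertain frequencies (Assumptions 2.1 and 2.2). Theorem 3.2 shows that (1.1) cannot be improved by any factor tending to zero, even if the learner knows everything except the terminal mean field coupling. The hard games depend on $N$ and have long horizons, so this does not conflict with faster rates for a fixed game.

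Theorem 3.3 determines, up to a constant factor, the longest horizon that $N$ samples or a rank-$N$ decoder can handle. It is $\sqrt{\log N}\,e^{\sqrt{2r\log N}}$. The cost of learning is thus superpolynomial in $T$, although the Lipschitz constant is at most linear in $T$. For bounded generators, scalar noise and planar controls, Theorem 3.6 gives the sharp decoder rate in three regimes of noise.

**Technical Contributions.** The main step realizes a tensor-product feature map inside the mean field of an LQ game whose operators have uniformly bounded norms. Its building block is the classical shift model of a lossless linear system [15], driven by noise in the manner of continuous matrix product states [16]. Once the features are realized, we hide a random orthogonal map behind them and use a reflection argument. That device appears in Y. Liu's lower bound for general Lipschitz operators [9, Section 5]. Bounding the error of a linear decoder through the output covariance is also standard [17]. Our matching upper bound comes from an expansion of the equilibrium in entire functions of exponential type.

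**Organization of Paper.** Section 2 fixes the model and Section 3 states the results. Section 4 proves the stability estimates. Section 5 proves the sample-complexity and decoder bounds.

## 2. Preliminaries

Hilbert spaces are real and separable. A complex Hilbert space is regarded as a real one by taking the real part of its inner product. The constants $c,C>0$, and those implicit in $\asymp$, depend at most on $r$ unless stated otherwise.

### 2.1. Dissipative LQ MFGs

Let $H$ and $U$ be the state and control spaces, and let $W$ be a $Q$-Wiener process with $Q\ne0$. Diffusion coefficients are measured in the norm $\|g\|_Q^2=\operatorname{tr}(gQg^*)$. We write $\mathcal M^2$ for the progressively measurable processes with $\|u\|^2=\mathbb E\int_0^T\|u(t)\|^2dt<\infty$. We write $\mathcal H^2$ for the adapted, mean-square continuous processes with norm $\sup_t(\mathbb E\|x(t)\|^2)^{1/2}$.

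Given a continuous deterministic mean field $\bar x$, an agent controls the mild solution of
$$dx=(Ax+Bu+F_1\bar x)\,dt+(Dx+F_2\bar x+\sigma)\,dW,\qquad x(0)=\xi\in H,\tag{2.1}$$
and minimizes over $u\in\mathcal M^2$ the cost
$$\mathbb E\int_0^T\Big(\|M^{1/2}(x-\widehat F_1\bar x)\|^2+\|u\|^2\Big)dt+\mathbb E\big\|G^{1/2}\big(x(T)-\widehat F_2\bar x(T)\big)\big\|^2.\tag{2.2}$$
Here $M,G\ge0$. The minimizer is an *equilibrium* if $\mathbb Ex=\bar x$. This is the model of [1, 4] with a deterministic initial state and no control in the volatility.

#### 2.1.1. Variations of the Rules

Let $H=\ell^2(\mathbb N_+;\mathbb C^2)\oplus H'$, with $H'$ infinite-dimensional. Except in Theorem 3.6, $U$ is also infinite-dimensional. For a bounded real sequence $z$, let $J(z)$ act on the $j$-th copy of $\mathbb C^2$ as $\operatorname{diag}(iz_j,-iz_j)$. The rules are
$$A=A^\dagger+J(z),$$
and all other coefficients are fixed. The operator $J(z)$ is skew-adjoint, with $\|J(z)\|=\|z\|_\infty$ and $\|J(z)\|_{\mathcal{HS}}=2\|z\|_2$. For $z\in\ell^2$, these variations form a closed subspace of the Hilbert–Schmidt variations in [1].

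**Assumption 2.1 (The Class $\mathfrak G_T$).** For $T\ge1$, the class $\mathfrak G_T$ consists of the reference models $\mathcal G$ such that:

1. **Dissipativity:** $A^\dagger$ generates a $C_0$-semigroup, and $2\langle A^\dagger h,h\rangle+\|Dh\|_Q^2\le0$ on its domain.
2. **Weak coupling:** $\sqrt T\|B\|$, $T\|F_1\|$ and $\sqrt T\|F_2\|$ are at most $1/8$.
3. **Normalization:** $T\|M\|$, $\|G\|$, $\|\widehat F_1\|$, $\|\widehat F_2\|$ and $\|\xi\|+\sqrt T\|\sigma\|_Q$ are at most $1$.

We write $\mathfrak R_{\mathcal G}(z)\in\mathcal M^2$ for the equilibrium strategy under the rule $z$. Proposition 3.1 shows that it is well defined.

### 2.2. The Statistical Problem

**Assumption 2.2 (Sampling).** Fix $r>0$ and put $a_j=e^{-rj}$. The random rule $X$ has independent coordinates, the $j$-th uniform on $[-a_j,a_j]$. Its support is $\mathcal K=\prod_j[-a_j,a_j]$.

This is an exponential Karhunen–Loève law of the kind assumed in [1], supported on an exponentially ellipsoidal set.

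A *learner* receives $N$ independent copies $X_n$ of $X$ and the exact labels $\mathfrak R_{\mathcal G}(X_n)$. It returns a map $\widehat F:\mathcal K\to\mathcal M^2$ by any measurable, possibly randomized, procedure. Its *error* on $\mathcal G$ is $\mathbb E\|\widehat F(X)-\mathfrak R_{\mathcal G}(X)\|$, averaged over the training and an independent $X$. Set
$$\operatorname{Err}_N(T)=\inf_{\text{learners}}\ \sup_{\mathcal G\in\mathfrak G_T}\mathbb E\|\widehat F(X)-\mathfrak R_{\mathcal G}(X)\|.$$
An *adaptive* learner may instead choose each $X_n\in\mathcal K$ after seeing the previous labels.

### 2.3. Neural Operators and Linear Decoders

The residually guided neural operators (RNOs) of [1, Definition 2.1] end with an affine layer followed by an affine embedding into $\mathcal M^2$. The rank of a matrix is at most its number of non-zero entries. An RNO with at most $N$ non-zero parameters therefore takes values in an affine space of dimension at most $N$. Whatever its depth, weights and bases, its error is at least
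$$\operatorname{Wid}_N(\mathcal G)=\inf_{Y\text{ affine},\ \dim Y\le N}\mathbb E\operatorname{dist}(\mathfrak R_{\mathcal G}(X),Y).$$
We put $\operatorname{Wid}_N(T)=\sup_{\mathcal G\in\mathfrak G_T}\operatorname{Wid}_N(\mathcal G)$.

## 3. Main Results

We begin with well-posedness. In $\mathfrak G_T$ it requires no relation between the horizon and the size of the variation.

**Proposition 3.1 (Stability on Every Horizon).** For $\mathcal G\in\mathfrak G_T$ and each bounded real sequence $z$, the equilibrium exists and is unique. Moreover,
$$\|\mathfrak R_{\mathcal G}(z)\|\le2,\qquad\|\mathfrak R_{\mathcal G}(z)-\mathfrak R_{\mathcal G}(z')\|\le11\,T\|z-z'\|_\infty.$$

Our first theorem gives a lower bound of the same order as (1.1).

**Theorem 3.2 (The Lipschitz Rate Cannot Be Improved Uniformly in the Horizon).** Under Assumption 2.2, for every $N\ge2$ there are a horizon
$$T\asymp\tau_N:=\sqrt{\log N}\;e^{\sqrt{2r\log N}}$$
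and a family of games in $\mathfrak G_T$ with the following properties.

1. The games use one scalar Brownian motion and differ only in $\widehat F_2$. All their operators have norm at most $C$.
2. Each $\mathfrak R_{\mathcal G}$ is $1$-Lipschitz for the Hilbert–Schmidt norm on the rules.
3. Every learner with $N$ samples, adaptive or not, has error at least $ce^{-\sqrt{2r\log N}}$ on some game of the family.
4. Every RNO with at most $N$ non-zero parameters has error at least $ce^{-\sqrt{2r\log N}}$ on every game of the family.

The horizon $\tau_N$ is optimal, as the next result shows.

**Theorem 3.3 (The Critical Horizon).** Under Assumption 2.2, let $\mathcal E_N(T)$ denote either $\operatorname{Err}_N(T)$ or $\operatorname{Wid}_N(T)$. For all $N\ge2$,
$$\mathcal E_N(T)\le\frac{CT}{\tau_N}\quad\text{if }T\ge1,\qquad\qquad\mathcal E_N(T)\ge10^{-5}\quad\text{if }T\ge C\tau_N.$$
In particular, $\sup_{T\ge1}\mathcal E_N(T)/T\asymp1/\tau_N$.

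**Corollary 3.4 (Superpolynomial Cost of the Horizon).** In the setting of Theorem 3.3, fix $0<\varepsilon<10^{-5}$. Let $N^*(T)$ be the least $N\ge2$ with $\mathcal E_N(T)\le\varepsilon$. As $T\to\infty$,
$$\log N^*(T)=\frac{(\log T-\log\log T)^2}{2r}+O_{r,\varepsilon}(\log T).$$

This determines the sample size and the decoder rank. For the total number of RNO parameters it gives a lower bound only.

### 3.1. Explanation of Proofs via a Supporting Result

The lower bounds come from one construction, which does not need exponential decay.

**Proposition 3.5 (A Hard Family of Games).** In Assumption 2.2, let $(a_j)$ be any positive square-summable sequence. Let $d\ge1$ be an integer, $\gamma=10d$ and $T\ge\gamma$. Suppose that
$$(N+1)\lambda\le2^{-8},\qquad\text{where }\lambda=\prod_{j=1}^d\frac{\pi\gamma}{Ta_j}.\tag{3.1}$$
Then there is a family in $\mathfrak G_T$, driven by one Brownian motion and differing only in $\widehat F_2$, such that:

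1. $\|A^\dagger\|$ and $\|D\|^2$ are at most $3+5\max_{j\le d}ja_j$;
2. $\|\mathfrak R_{\mathcal G}(z)-\mathfrak R_{\mathcal G}(z')\|\le(T/\gamma)\|z-z'\|_2$;
3. every adaptive learner with $N$ samples has error at least $10^{-5}$ on some member;
4. $\operatorname{Wid}_N(\mathcal G)\ge10^{-5}$ for every member.

In these games $\sigma=0$, so the equilibrium is linear in $\xi$.

The construction has three parts. A *probe* passes its mass through a chain of oscillators and writes $z_1,\dots,z_d$ into the kernel of an iterated Itô integral. The agent pays for failing to match this integral with a controlled *reader*, so the mean optimal control depends on all $d$ frequencies jointly. Finally, $\widehat F_2$ applies an unknown orthogonal map to this mean. Each label reveals that map on only one vector.

**Remark 1 (Algebraic Decay).** For $a_j=j^{-s}$ with $s>1/2$, take $d=\lceil\log_2(256(N+1))\rceil$ and $T=2\pi\gamma d^s$, and multiply $\xi$ by $\gamma/T$. This gives $1$-Lipschitz rules-to-equilibrium operators with minimax error at least $c_s(\log N)^{-s}$. By [9, Theorem 1], this is the minimax order for *all* bounded Hilbert-valued Lipschitz maps under independent sampling.

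### 3.2. When Are Favourable Rates Possible?

For linear decoders, the difficulty is already present with a two-dimensional control. It is governed by the total intensity $T\|D\|^2$ of the state-dependent noise.

**Theorem 3.6 (Three Regimes of Noise).** Under Assumption 2.2, let $U=\mathbb R^2$ and let $W$ be a scalar Brownian motion. For $\nu\in\{0,1,\infty\}$, define
$$\operatorname{Rate}_N(\nu)=\sup\Big\{\frac{\operatorname{Wid}_N(\mathcal G)}{T}:\ T\ge1,\ \mathcal G\in\mathfrak G_T,\ \|A^\dagger\|\le1,\ T\|D\|^2\le\nu\Big\}.$$
Then, as $N\to\infty$,
$$\operatorname{Rate}_N(0)\asymp\frac1{\sqrt N},\qquad\operatorname{Rate}_N(1)=e^{-(1+o(1))\sqrt{\log N\log\log N}},\qquad\operatorname{Rate}_N(\infty)\asymp\frac1{\tau_N}.$$

We divide by $T$ because this is the order of the Lipschitz bound in Proposition 3.1. The leading term in the middle rate does not depend on $r$. The last rate is attained by a game whose state stays in a subspace of dimension $O(\log T)$. We do not determine the sample complexity in the first two regimes.

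## 4. Proofs of Stability Estimates

All proofs are carried out on $[0,1]$. Replace $x(t)$, $u(t)$ and $W(t)$ by $x(Tt)$, $\sqrt T\,u(Tt)$ and $T^{-1/2}W(Tt)$. This preserves the cost and the norm of the control. It multiplies $A,F_1,M$ by $T$, and $B,D,F_2,\sigma$ by $\sqrt T$. Thus $\mathfrak G_T$ becomes $\mathfrak G_1$, and the rule $z$ becomes
$$\zeta=Tz.$$

In this section we complexify all real spaces and extend $J$ linearly to complex $\zeta$. This complexification is separate from the notation $\mathbb C^2$ in Section 2.1.1. Put $\alpha=\|\operatorname{Im}\zeta\|_\infty$, so that $\operatorname{Re}\langle J(\zeta)h,h\rangle\le\alpha\|h\|^2$.

**Lemma 4.1 (Energy Estimate).** For $f\in\mathcal M^2$ and *deterministic* square-integrable $g$, let $\mathcal S_\zeta(\xi,f,g)$ be the mild solution of
$$dx=\big((A^\dagger+J(\zeta))x+f\big)dt+(Dx+g)\,dW,\qquad x(0)=\xi.$$
The operator $\mathcal S_\zeta$ is entire in $\zeta$, and
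$$\|\mathcal S_\zeta(\xi,f,g)\|_{\mathcal H^2}\le e^{\alpha}\big(\|\xi\|+\|f\|_{\mathcal M^2}+\|g\|_{L^2}\big).$$

*Proof.* Suppose first that $A^\dagger$ is bounded, and put $v(t)=\mathbb E\|x(t)\|^2$. If $g=0$, Itô's formula and dissipativity give $v'\le2\alpha v+2\sqrt v\,(\mathbb E\|f(t)\|^2)^{1/2}$. Hence
$$\sqrt{v(t)}\le e^{\alpha}\Big(\|\xi\|+\int_0^t(\mathbb E\|f(s)\|^2)^{1/2}ds\Big).\tag{4.1}$$
If $\xi=0$ and $f=0$, then $\mathbb Ex=0$. Since $g$ is deterministic, $\mathbb E\langle Dx,g\rangle_Q=0$, and so $v'\le2\alpha v+\|g\|_Q^2$. Adding the two solutions gives the estimate.

For unbounded $A^\dagger$, put $R_n=n(n-A^\dagger)^{-1}$. With $y=R_nh$ we have
$$\langle A^\dagger R_nh,h\rangle=\langle A^\dagger y,y\rangle-\|A^\dagger y\|^2/n.$$
The bounded pair $(A^\dagger R_n,DR_n)$ is therefore dissipative. Its semigroups and diffusion operators converge strongly, with uniform bounds. By dominated convergence and Grönwall's inequality the solutions converge in mean square, and the estimates pass to the limit.

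Finally, treat $J(\zeta)x$ as a forcing term and iterate. By (4.1) at $\zeta=0$, the term of degree $n$ has operator norm at most $\|\zeta\|_\infty^n/n!$. Hence $\mathcal S_\zeta$ is entire. ∎

**Lemma 4.2 (Expansion in Functions of Exponential Type).** For $\mathcal G\in\mathfrak G_T$ and bounded real $z$, the equilibrium exists, is unique, and equals $\sum_{m\ge0}f_m(z)$. The maps $f_m$ are entire and satisfy
$$\|f_m(z)\|\le2^{-m}e^{(m+1)T\|\operatorname{Im}z\|_\infty}.$$

*Proof.* Define
$$\mathcal C(x,\bar x)=\Big(M^{1/2}(x-\widehat F_1\bar x),\ G^{1/2}\big(x(1)-\widehat F_2\bar x(1)\big)\Big)\in\mathcal M^2\oplus L^2(\Omega;H),$$
and put $\mathcal N_\zeta u=\mathcal C(\mathcal S_\zeta(0,Bu,0),0)$. Then
$$\|\mathcal C(x,\mathbb Ex)\|\le2\sqrt2\,\|x\|_{\mathcal H^2},\qquad\|\mathcal N_\zeta\|\le\sqrt2\,e^\alpha/8.$$
For real $\zeta$ and fixed $\bar x$, the cost $\|u\|^2+\|\mathcal C(x,\bar x)\|^2$ is strictly convex in $u$. Thus $(u,x)$ is an equilibrium pair if and only if
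$$u=-\mathcal N_\zeta^\top\mathcal C(x,\mathbb Ex),\qquad x=\mathcal S_\zeta\big(\xi,\ Bu+F_1\mathbb Ex,\ F_2\mathbb Ex+\sigma\big).$$
Here $\top$ denotes the transpose for the complex-bilinear extension of the inner product. It preserves norms and holomorphy.

Write this system as $(u,x)=\mathcal A_\zeta(u,x)+y_\zeta$ on $\mathcal M^2\times\mathcal H^2$, equipped with the maximum norm. The two components of $\mathcal A_\zeta$ have norms at most $e^\alpha/2$ and $3e^\alpha/8$, and $\|y_\zeta\|\le e^\alpha$. For real $\zeta$ the unique solution is $\sum_m\mathcal A_\zeta^my_\zeta$. Let $f_m(z)$ be the first component of $\mathcal A_{Tz}^my_{Tz}$. ∎

*Proof of Proposition 3.1.* Summing the bounds in Lemma 4.2 gives $\|\mathfrak R_{\mathcal G}(z)\|\le2$. Cauchy's estimate on a circle of radius $1/((m+1)T)$ bounds the derivative of $f_m$ at real points by $e(m+1)2^{-m}T$. These numbers sum to $4eT<11T$. ∎

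## 5. Proofs of Sample-Complexity and Decoder Bounds

### 5.1. The Upper Bound in Theorem 3.3

Since $\|\mathfrak R_{\mathcal G}\|\le2$ and $T\ge1$, we may assume that $N$ is large. Put
$$d=\Big\lceil\sqrt{2\log N/r}\,\Big\rceil,\qquad\delta=e^{-r(d-\kappa)},\qquad\Lambda=d/\delta,$$
where the integer $\kappa=\kappa(r)\ge1$ is chosen in Step 3. Then $\Lambda\asymp\tau_N$ and $e^{-2rd}\le C/\Lambda$.

**Step 1: Truncation.** By Proposition 3.1, setting $z_j=0$ for $j>2d$ changes $\mathfrak R_{\mathcal G}$ on $\mathcal K$ by at most $CT/\Lambda$. Let $f=\sum_{m<\lfloor\Lambda/T\rfloor}f_m$. At real points,
$$\|\mathfrak R_{\mathcal G}-f\|\le4\cdot2^{-\Lambda/T}\le4T/\Lambda.$$
At complex points, $\|f(z)\|\le2e^{\Lambda\|\operatorname{Im}z\|_\infty}$.

**Step 2: Local polynomials.** For $j\le2d$, divide $[-a_j,a_j]$ into $\lceil a_j/\delta\rceil$ equal intervals. The number of resulting cells is at most
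$$\prod_{j<d-\kappa}2e^{r(d-\kappa-j)}\le2^de^{r(d-\kappa)^2/2}.$$
If $z$ lies in a cell with centre $z^0$, then $\|f(z^0+w(z-z^0))\|\le2e^{d|w|}$ for $w\in\mathbb C$. By Cauchy's estimate at radius $p/d$, the Taylor term of degree $p$ has norm at most $2(ed/p)^p$. For $p\ge8d$ this is at most $2e^{-p}$. Keeping the degrees below $p_0=\lceil8+2r\rceil d$ therefore costs at most $4e^{-p_0}\le C/\Lambda$.

**Step 3: Dimension count.** Let $\mathcal V$ be the space of scalar functions that, on each cell, are polynomials of degree below $p_0$ in $z_1,\dots,z_{2d}$. It does not depend on the game. We have shown that $\mathfrak R_{\mathcal G}$ is uniformly within $CT/\Lambda$ of an element of $\mathcal V\otimes\mathcal M^2$.

Each cell contributes at most $2^{p_0+2d}$ dimensions. Hence
$$\log(\Lambda^2\dim\mathcal V)\le\tfrac r2(d-\kappa)^2+C_1d,$$
with $C_1$ independent of $\kappa$. For $d\ge\kappa+1$,
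$$\log N\ge\tfrac r2(d-1)^2\ge\tfrac r2(d-\kappa)^2+\tfrac r2(\kappa-1)d.$$
Choose $\kappa\ge1+2C_1/r$. Then $\dim\mathcal V\le N/\Lambda^2\le N$, which proves the bound on $\operatorname{Wid}_N(T)$.

**Step 4: Estimation.** Let $(\varphi_i)$ be an orthonormal basis of $\mathcal V$ for the law of $X$. Use the orthogonal series estimator
$$\widehat F=\sum_i\varphi_i\cdot\frac1N\sum_{n=1}^N\varphi_i(X_n)\,\mathfrak R_{\mathcal G}(X_n).$$
Its mean is the orthogonal projection of $\mathfrak R_{\mathcal G}$ onto $\mathcal V\otimes\mathcal M^2$, and each coefficient has variance at most $4/N$. Thus
$$\mathbb E\|\widehat F(X)-\mathfrak R_{\mathcal G}(X)\|^2\le(CT/\Lambda)^2+4\dim\mathcal V/N\le CT^2/\tau_N^2.\qquad∎$$

### 5.2. Tensor Features and Lossless Cascades

From now on $W$ is a standard scalar Brownian motion. One is obtained by normalizing an eigen-coordinate of the $Q$-Wiener process.

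**Lemma 5.1.** Let $g$ be a random vector in a Hilbert space. Suppose that $\|g\|\ge\beta_0$ almost surely, and that $\mathbb E\langle g,f\rangle^2\le\beta_1^2\|f\|^2$ for all $f$. Then every affine space $Y$ of dimension at most $N$ satisfies
$$\mathbb E\operatorname{dist}(g,Y)\ge\beta_0-\beta_1\sqrt{N+1}.$$

*Proof.* Let $P$ be the orthogonal projection onto the linear span of $Y$. Summing over an orthonormal basis gives $\mathbb E\|Pg\|^2\le(N+1)\beta_1^2$. Also $\operatorname{dist}(g,Y)\ge\|g\|-\|Pg\|$. ∎

For real $\omega$ and $\zeta$, define the unit vectors
$$\psi_\omega(s)=\sqrt{2\gamma}\,e^{(i\omega-\gamma)s}\in L^2(\mathbb R_+;\mathbb C),\qquad\Psi_\zeta=\bigotimes_{j=1}^d\big(\psi_{\zeta_j}\otimes\psi_{-\zeta_j}\big).$$
Direct integration gives
$$\langle\Psi_\zeta,\Psi_{\zeta'}\rangle=\prod_{j=1}^d\frac{4\gamma^2}{4\gamma^2+(\zeta_j-\zeta_j')^2}\ge1-\sum_{j=1}^d\frac{(\zeta_j-\zeta_j')^2}{4\gamma^2}.\tag{5.1}$$
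In particular, $\|\Psi_\zeta-\Psi_{\zeta'}\|\le\|\zeta-\zeta'\|_2/\gamma$.

**Lemma 5.2.** With $\lambda$ as in (3.1), $\mathbb E\langle\Psi_{TX},f\rangle^2\le\lambda\|f\|^2$ for all $f$.

*Proof.* The squared norm of the map $f\mapsto\langle\Psi_\cdot,f\rangle$ is the norm of the integral operator with kernel (5.1), under the law of $TX$. This kernel is symmetric and pointwise positive. Each factor has Lebesgue integral $2\pi\gamma$, and the $j$-th coordinate has density $1/(2Ta_j)$ on its support. Schur's test gives the bound $\lambda$. ∎

We next describe linear systems that produce prescribed Wiener chaos kernels. Let $E_0,\dots,E_k$ be finite-dimensional complex subspaces of $L^2(\mathbb R_+;\mathbb C)$, each spanned by decaying exponentials. Regard $H_l=E_l\otimes\dots\otimes E_k$ as a space of functions of $(s_l,\dots,s_k)$, and put $H_{k+1}=\mathbb C$. On $\bigoplus_{l=0}^{k+1}H_l$ define
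$$\mathsf Af=\partial_{s_l}f\in H_l,\qquad\mathsf Df=f|_{s_l=0}\in H_{l+1}\qquad(f\in H_l,\ l\le k),$$
with both operators zero on $H_{k+1}$. We call $dx=\mathsf Ax\,dt+\mathsf Dx\,dW$ the *cascade* of $(E_l)$. Its *output* is the coordinate in $H_{k+1}$.

**Lemma 5.3 (Cascades).**

1. $2\langle\mathsf Af,f\rangle+\|\mathsf Df\|^2=0$ for all $f$.
2. Started from $f\in H_0$ at time $t$, the output at time $1$ is
$$I_t(f)=\int_{t<t_0<\dots<t_k<1}f(t_0-t,\,t_1-t_0,\dots,t_k-t_{k-1})\,dW_{t_0}\cdots dW_{t_k}.$$
3. Suppose that $E_l$ is spanned by $n$ distinct functions $\psi_\omega$ with $|\omega|\le\omega_*$. Then, on $H_l$, we have $\|\mathsf D\|^2=2\gamma n$ and $\|\mathsf A\|\le\omega_*+\gamma+2\gamma n$.

*Proof.* The first claim is integration by parts on each $H_l$, since $\mathsf D$ maps different levels to orthogonal spaces.

For the second, $e^{s\mathsf A}$ translates the first variable, so $\mathsf De^{s\mathsf A}f=f(s,\cdot)$. Apply variation of constants one level at a time.

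For the third, it suffices to consider differentiation and evaluation on $E_l$. There $\mathsf A+\mathsf A^*=-\mathsf D^*\mathsf D$, the operator $\mathsf D$ has complex rank one, and $\mathsf A$ has eigenvalues $i\omega-\gamma$. Taking complex traces gives $\|\mathsf D\|^2=2\gamma n$. In an orthonormal basis that makes $\mathsf A$ upper triangular, its strictly upper part agrees with that of $-\mathsf D^*\mathsf D$. This part has norm at most $\|\mathsf D^*\mathsf D\|_{\mathcal{HS}}=2\gamma n$. ∎

### 5.3. Proof of Proposition 3.5

Put $b=1/12$ and $\chi(s)=\sqrt2e^{-s}$. Write $(\omega_1,\dots,\omega_{2d})=(\zeta_1,-\zeta_1,\dots,\zeta_d,-\zeta_d)$.

**Step 1: The game.** The state has four finite-dimensional blocks. All reference coefficients vanish on the rest of $H$ and $U$.

The *probe* is the cascade with $E_0=\mathbb C\chi$ and $E_l=\mathbb C\psi_{\omega_l}$ for $1\le l\le2d$. In coordinates,
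$$\begin{aligned}dx_0&=-x_0\,dt,\\dx_1&=(i\omega_1-\gamma)x_1\,dt+\sqrt2\,x_0\,dW,\\dx_l&=(i\omega_l-\gamma)x_l\,dt+\sqrt{2\gamma}\,x_{l-1}\,dW\qquad(2\le l\le2d),\\dx_{2d+1}&=\sqrt{2\gamma}\,x_{2d}\,dW.\end{aligned}$$
Identify $(x_{2j-1},x_{2j})$ with the $j$-th copy of $\mathbb C^2$ for $j\le d$, and place all other coordinates in $H'$. The dependence on $\zeta$ is then exactly $J(\zeta)$. Initially $x_0=1$ and every other coordinate of the game is zero. The terminal output of the probe is
$$y_\zeta=I_0(\chi\otimes\Psi_\zeta).$$

The *reader* is the cascade with $E_0=\mathbb C\chi$ and, for $j\le d$,
$$E_{2j-1}=E_{2j}=\operatorname{span}\{\psi_\omega:\omega\in\Gamma_j\},\qquad\Gamma_j=\tfrac\gamma j\mathbb Z\cap[-Ta_j,Ta_j].$$
It does not depend on $\zeta$. Let $U_0$ denote its first level. The control is $(u_1,u_2)\in U_0\oplus U_0\subset U$, and we add the forcing $bu_1\,dt$ to that level. The reader's terminal output is then $b\mathcal Bu_1$ for a fixed linear operator $\mathcal B$. By Lemmas 4.1 and 5.3, $\|\mathcal B\|\le1$.

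The last two blocks are copies of $U_0$, with dynamics
$$dx'=bu_1\,dt,\qquad dx''=bu_2\,dt.$$

For a real orthogonal map $\Theta$ of $U_0$, the cost is
$$\|u_1\|^2+\|u_2\|^2+\tfrac12\mathbb E|b\mathcal Bu_1-y_\zeta|^2+\mathbb E\|x''(1)-\Theta\bar x'(1)\|^2.$$
This has the form (2.2). The operator $G$ is the orthogonal projection onto the sum of the $x''$ block and the antidiagonal of the two outputs. The operator $\widehat F_2$ maps the $x'$ block to the $x''$ block by $\Theta$. The coefficients $F_1,F_2,\sigma,M,\widehat F_1$ vanish, and $\|B\|=\sqrt2b<1/8$.

By Lemma 5.3, the game belongs to $\mathfrak G_1$. Since $|\Gamma_j|\le1+2jTa_j/\gamma$ and $T\ge\gamma$, the same lemma gives claim 1 after undoing the time change.

**Step 2: The equilibrium.** The agent regards $\bar x'$ as fixed, so the problems for $u_1$ and $u_2$ separate. The first gives
$$u_1=\tfrac b2\big(I+\tfrac{b^2}2\mathcal B^*\mathcal B\big)^{-1}\mathcal B^*y_\zeta,\tag{5.2}$$
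which does not depend on $\Theta$. Put $\mu_\zeta=\mathbb E\int_0^1u_1\,dt$. Consistency requires $\bar x'(1)=b\mu_\zeta$. The second problem then gives the constant control
$$u_2=\frac{b^2}{1+b^2}\,\Theta\mu_\zeta.\tag{5.3}$$
Both $u_1$ and $\mu_\zeta$ are images of $\Psi_\zeta$ under fixed linear maps of norm at most $b/2$. Claim 2 follows from (5.1).

**Step 3: The mean control is not small.** Let $\zeta\in T\mathcal K$. For $j\le d$, choose $\zeta_j'\in\Gamma_j$ with $|\zeta_j-\zeta_j'|\le\gamma/j$. By (5.1),
$$\langle\Psi_\zeta,\Psi_{\zeta'}\rangle\ge1-\pi^2/24>1/2.$$
The grids are symmetric, so $v=\chi\otimes\Psi_{\zeta'}$ is a unit vector of $U_0$. Regard it as a constant control. Then $\mathcal Bv=\int_0^1I_t(v)\,dt$, and the Itô isometry gives
$$\langle y_\zeta,\mathcal Bv\rangle=\int_0^1w(t_0)\,\operatorname{Re}\int_{s_1+\dots+s_{2d}<1-t_0}\Psi_\zeta\overline{\Psi_{\zeta'}}\,ds\;dt_0.$$
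Here
$$w(t_0)=\chi(t_0)\int_0^{t_0}\chi(t_0-t)\,dt=2e^{-t_0}(1-e^{-t_0}),$$
so $0\le w\le1/2$ and $\int_0^1w=(1-e^{-1})^2$.

The function $|\Psi_\zeta\overline{\Psi_{\zeta'}}|$ is the joint density of $2d$ independent exponential variables of rate $2\gamma$. Their sum $\Sigma$ has mean $d/\gamma=1/10$. The real part of the inner integral is therefore at least $\frac12-\mathbb P(\Sigma\ge1-t_0)$. Hence
$$\langle y_\zeta,\mathcal Bv\rangle\ge\tfrac12(1-e^{-1})^2-\tfrac12\mathbb E\Sigma>\tfrac17.$$
The inverse in (5.2) differs from the identity by at most $b^2/2$. It follows that
$$\|\mu_\zeta\|\ge\langle\mu_\zeta,v\rangle=\langle u_1,v\rangle_{\mathcal M^2}\ge\tfrac b2\big(\tfrac17-\tfrac{b^2}2\big)\ge\tfrac b{16}.$$

**Step 4: No small subspace captures it.** By Lemma 5.2, we may apply Lemma 5.1 to $\mu_{TX}$ with $\beta_0=b/16$ and $\beta_1=b\sqrt\lambda/2$. By (3.1), every affine space $Y$ of dimension at most $N$ satisfies
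$$\mathbb E\operatorname{dist}(\mu_{TX},Y)\ge b/32.\tag{5.4}$$
Project the equilibrium onto the constant controls in its second component, and use (5.3). This gives
$$\operatorname{Wid}_N(\mathcal G)\ge\frac{b^3}{32(1+b^2)}>10^{-5},$$
which is claim 4.

**Step 5: Exact labels do not reveal $\Theta$.** Draw $\Theta$ from Haar measure, and condition on the learner's own randomness. By (5.2) and (5.3), the label at $X_n$ depends on $\Theta$ only through $\Theta\mu_{TX_n}$.

Let $O_n$ be the group of orthogonal maps that fix $\mu_{TX_1},\dots,\mu_{TX_n}$. We claim that the law of $\Theta$, given the first $n$ labels, is invariant under right multiplication by $O_n$. This holds for $n=0$. Given $n$ labels, the next query is determined, and its label is unchanged by right multiplication by $O_{n+1}\subset O_n$. Conditioning on that label therefore preserves invariance under $O_{n+1}$, and the claim follows by induction.

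Let $P$ be the orthogonal projection onto $Y=\operatorname{span}\{\mu_{TX_n}:n\le N\}$. Then $R=2P-I$ belongs to $O_N$, so $\Theta$ and $\Theta R$ have the same conditional law. For any prediction $p$ and any $\mu\in U_0$,
$$\tfrac12\big(\|p-\Theta\mu\|+\|p-\Theta R\mu\|\big)\ge\tfrac12\|\mu-R\mu\|=\operatorname{dist}(\mu,Y).$$
The test rule $X$ is independent of $\Theta$ and of the training data. By (5.3) and (5.4), the learner's error averaged over $\Theta$ exceeds $10^{-5}$. This proves claim 3. ∎

### 5.4. Completing the Proofs of Theorems 3.2 and 3.3

Take $d=\lceil\sqrt{2\log N/r}\,\rceil$, $\gamma=10d$ and
$$T_N=512\,e^{r/2}\,\pi\gamma\,e^{rd}\asymp\tau_N.$$
For $T\ge T_N$ we have $\lambda\le512^{-d}e^{-rd^2/2}\le1/(512N)$, so (3.1) holds. Proposition 3.5 now gives the lower bounds in Theorem 3.3.

For Theorem 3.2, take $T=T_N$ and multiply $\xi$ by $\gamma/T_N$. This factor is less than one and has order $e^{-\sqrt{2r\log N}}$. It multiplies both the Lipschitz constant and the lower bounds in Proposition 3.5. The operator norms are bounded because $\sup_jje^{-rj}<\infty$. The claim about RNOs follows from Section 2.3. ∎

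*Proof of Corollary 3.4.* The lower bound gives $T<C\tau_{N^*}$, so $N^*\to\infty$. The upper bound at $N^*-1$ gives $\tau_{N^*-1}<CT/\varepsilon$. Since $\tau_N/\tau_{N-1}$ is bounded,
$$\sqrt{2r\log N^*}+\tfrac12\log\log N^*=\log T+O(1).$$
It follows that $\frac12\log\log N^*=\log\log T+O(1)$. Substitute this and square. ∎

### 5.5. Proof of Theorem 3.6

The upper bound for $\nu=\infty$ is that of Section 5.1, whose proof applies to any $U$. The other two upper bounds rest on the following lemma.

**Lemma 5.4.** In the setting of Theorem 3.6, let $\mathcal G\in\mathfrak G_T$ satisfy $\|A^\dagger\|\le1$ and $T\|D\|^2\le1$. For all integers $k,\ell\ge1$, there is a subspace $Y$ with $\dim Y\le(CT\ell)^{k+1}$ such that
$$\sup_{z\in\mathcal K}\operatorname{dist}(\mathfrak R_{\mathcal G}(z),Y)\le C2^{-\ell}+C^k/\sqrt{k!}.$$
If $D=0$, the second term can be omitted.

*Proof.* After the time change, $\|A\|\le2T$ and $\|D\|\le1$. The standard solution of the agent's LQ problem [4, 18] gives $u=-B^*(\Pi x+q)$. At equilibrium,
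$$\begin{aligned}-\dot\Pi&=A^*\Pi+\Pi A+D^*\Pi D-\Pi BB^*\Pi+M,\\-\dot q&=(A-BB^*\Pi)^*q+(\Pi F_1-M\widehat F_1)\bar x+D^*\Pi(F_2\bar x+\sigma),\\\dot{\bar x}&=(A-BB^*\Pi+F_1)\bar x-BB^*q,\end{aligned}\tag{5.5}$$
with $\Pi(1)=G$ and $q(1)=-G\widehat F_2\bar x(1)$.

The form $\langle\Pi(t)h,h\rangle$ is the optimal cost of the homogeneous problem started from $h$ at time $t$. Testing with the zero control gives $0\le\Pi\le2I$. Since $A$ is dissipative, the propagator $\Phi(t,s)$ of $A-BB^*\Pi$ has norm at most $2$ for $s\le t$. The proof of Lemma 4.2 gives $\|\bar x\|\le2$, and then (5.5) gives $\|q\|\le C$.

Put $g=(D+F_2)\bar x+\sigma$. Then
$$(x-\bar x)(t)=\int_0^t\Phi(t,s)\big(D(x-\bar x)+g\big)(s)\,dW_s.$$
Iterating gives the Wiener chaos kernels of $u$. They are $u^{(0)}=-B^*(\Pi\bar x+q)$ and, for $j\ge1$,
$$u^{(j)}(t_1,\dots,t_j,t)=-B^*\Pi(t)\,\Phi(t,t_j)\,D\,\Phi(t_j,t_{j-1})\cdots D\,\Phi(t_2,t_1)\,g(t_1),$$
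where $D$ occurs $j-1$ times. The $j$-th kernel lives on the simplex $0<t_1<\dots<t_j<t<1$, of volume $1/(j+1)!$. Moreover $\|u\|^2=\sum_j\|u^{(j)}\|_{L^2}^2$.

System (5.5) is an autonomous polynomial differential equation in a Banach space. On a fixed ball, its vector field and the derivative of that field are $O(T)$. By the complex Picard theorem, $(\Pi,q,\bar x)$ extends holomorphically to a disc of radius $c/T$ about each point of $[0,1]$, with bound $C$.

For real $s^0\le t^0$, write $\Phi(t,s)=\Phi(t,t^0)\Phi(t^0,s^0)\Phi(s^0,s)$. The outer factors solve linear equations with coefficients $O(T)$ on these discs, so they are holomorphic and bounded there. Hence $u^{(j)}$ extends to a polydisc of radius $c/T$ about each point of its simplex, with bound $C^{j+1}$.

Cut the simplex by a grid into at most $(CT)^{j+1}$ cells of side at most $c/(2T)$. On each non-empty cell, expand $u^{(j)}$ about one of its points. By Cauchy's estimate along rays, the Taylor polynomial of degree below $\ell$ has uniform error at most $C^{j+1}2^{1-\ell}$.

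Let $Y$ consist of the processes whose kernels are piecewise polynomials of this kind for $j\le k$, and zero for $j>k$. Then $\dim Y\le2\sum_{j\le k}(CT\ell)^{j+1}$, and the error is at most
$$\sum_{j\le k}\frac{C^{j+1}2^{1-\ell}}{\sqrt{(j+1)!}}+\sum_{j>k}\frac{C^{j+1}}{\sqrt{(j+1)!}}.$$
Enlarging $C$ gives the claim. If $D=0$, the kernels with $j\ge2$ vanish. ∎

We now prove the theorem. Put $\theta=\sqrt{\log N\log\log N}$.

**Step 1: Upper bound for $\nu=0$.** Take $k=1$ and $\ell=\lfloor\sqrt N/(CT)\rfloor$ in Lemma 5.4, and use $\|\mathfrak R_{\mathcal G}\|\le2$ if $\ell=0$. This gives $\operatorname{Wid}_N(\mathcal G)\le C2^{-\ell}\le CT/\sqrt N$.

**Step 2: Upper bound for $\nu=1$.** If $\log T\ge\theta$, then $\operatorname{Wid}_N(\mathcal G)/T\le2e^{-\theta}$. Otherwise take
$$\ell=\lceil\log N\rceil,\qquad\rho=\log(CT\ell),\qquad k=\lfloor\log N/\rho\rfloor-1,$$
so that $(CT\ell)^{k+1}\le N$ and $2^{-\ell}=o(e^{-\theta})$. Uniformly in such $T$, we have $\rho=\log T+o(\theta)$ and $\log k\ge(\frac12-o(1))\log\log N$. By Stirling's formula,
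$$\log\frac{T\sqrt{k!}}{C^k}\ge(1-o(1))\Big(\rho+\frac{\theta^2}{4\rho}\Big)-o(\theta)\ge(1-o(1))\,\theta.$$
Lemma 5.4 gives the required bound.

**Step 3: A chain with a planar control.** Let $U=\mathbb C$ and $b=1/12$. For $k\ge1$ and $\gamma>0$, consider on $[0,1]$
$$\begin{aligned}dx_1&=(i\omega_1-\gamma)x_1\,dt,\\dx_l&=(i\omega_l-\gamma)x_l\,dt+\sqrt{2\gamma}\,x_{l-1}\,dW\qquad(2\le l\le k),\\dx_{k+1}&=(i\omega_{k+1}x_{k+1}+bu)\,dt+\sqrt{2\gamma}\,x_k\,dW.\end{aligned}$$
The initial state is $(1,0,\dots,0)$ and the cost is $\|u\|^2+\mathbb E|x_{k+1}(1)|^2$. The frequencies $\omega_l$ will be supplied by $J(\zeta)$. For $T\ge\max\{1,\gamma\}$, undoing the time change gives a game in $\mathfrak G_T$ with $\|A^\dagger\|\le1$ and $T\|D\|^2=2\gamma$.

Completing the square gives $u=-b\eta\,x_{k+1}$, where $\eta(t)=1/(1+b^2(1-t))$. Since $\dot\eta=b^2\eta^2$,
$$du=i\omega_{k+1}u\,dt-b\eta\sqrt{2\gamma}\,x_k\,dW,\qquad u(0)=0.$$
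Thus $u$ lies in the $k$-th chaos. Use the gaps $s_l=t_l-t_{l-1}$, with $t_0=0$ and $t_{k+1}=t$. On the simplex $\{s\in\mathbb R_+^{k+1}:\sum_ls_l\le1\}$, the kernel of $u$ is
$$-w(s)\,e^{i\omega\cdot s},\qquad w(s)=b\,\eta(t_k)\,(2\gamma)^{k/2}e^{-\gamma t_k}.\tag{5.6}$$

**Step 4: Lower bound for $\nu=\infty$.** Take $d$, $\gamma$ and $T=T_N$ from Section 5.4. Let $k=2d$, place $x_1,\dots,x_{2d}$ as in the probe, and place $x_{k+1}$ in $H'$, so that $\omega_{k+1}=0$. By (5.6), $u$ is the image of $\Psi_\zeta$ under a fixed linear map of norm at most $b$. With $\Sigma$ as in Section 5.3,
$$\|u\|^2\ge\frac{b^2}{(1+b^2)^2}\,\mathbb E(1-\Sigma)_+\ge\frac{b^2}4.$$
Lemmas 5.1 and 5.2 give $\operatorname{Wid}_N(\mathcal G)\ge b/2-b/16$. Hence $\operatorname{Rate}_N(\infty)\ge c/\tau_N$. The state stays in a space of real dimension $4d+2=O(\log T)$.

**Step 5: Lower bound for $\nu=1$.** Take $\gamma=1/2$. Let $x_l$ be the first coordinate of the $l$-th copy of $\mathbb C^2$, so that $\omega_l=\zeta_l$ for $l\le k+1$. By (5.6), the bound on the density of $TX$, and Plancherel's theorem,
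$$\mathbb E\langle\mathfrak R_{\mathcal G}(X),f\rangle^2\le\|w\|_\infty^2\,\|f\|^2\prod_{l=1}^{k+1}\frac\pi{Ta_l}\qquad(f\in\mathcal M^2).\tag{5.7}$$
Here $b/2\le w\le b$, so $\|u\|\ge b/(2\sqrt{(k+1)!})$. Define $T$ by
$$T^{k+1}=16\,(N+1)\,(k+1)!\prod_{l=1}^{k+1}\pi e^{rl}.$$
Lemma 5.1 gives $\operatorname{Wid}_N(\mathcal G)\ge b/(4\sqrt{(k+1)!})$. Therefore
$$\log\frac T{\operatorname{Wid}_N(\mathcal G)}\le\frac{\log N}{k+1}+\frac k2\log k+O(k).$$
For $k=\lceil2\sqrt{\log N/\log\log N}\,\rceil$, the right side is $(1+o(1))\theta$.

**Step 6: Lower bound for $\nu=0$.** Use the coordinates of Step 5, with $k=1$ and $\gamma=1/128$. The coordinate $x_1$ is deterministic. We may therefore replace the diffusion term $\frac18x_1\,dW$ by $\frac18\bar x_1\,dW$ without changing the equilibrium. The new game on $[0,1]$ has $D=0$ and $\|F_2\|=1/8$.

The weight $w$ is now bounded above and below by positive absolute constants. For $T=C\sqrt N$ with $C$ large, (5.7) and Lemma 5.1 give $\operatorname{Wid}_N(\mathcal G)\ge c$. Hence $\operatorname{Rate}_N(0)\ge c/\sqrt N$. ∎
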